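\documentclass[conference]{IEEEtran}
\usepackage{times,amssymb,amsmath,amsfonts}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand\cC{{\mathcal C}}
\newcommand\Visit{\mbox{\sc Visit}}

\begin{document}

\title{A Short Proof of the Tamo--Barg Bounds on Codes with Multiple Recovering Sets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a locally recoverable code (LRC code) with availability $t$, each symbol can be computed from any one of $t$ disjoint sets of at most $r$ other symbols. Tamo and Barg bounded the rate and the minimum distance of all such codes, linear or not. We give a short proof of both bounds by considering the first coordinate in which two codewords differ. A random ordering of the coordinates gives the bound on the rate, and a depth-first ordering gives the bound on the distance.
\end{abstract}

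\section{Introduction}
LRC codes allow a storage system to rebuild a lost symbol after reading only a few others. Let $Q$ be an alphabet of size $q\ge2$, and let $\cC\subseteq Q^n$ be a code with $q^k$ codewords and minimum distance $d$, where $k$ is a positive integer. A set $R\subseteq[n]\setminus\{v\}$ is a {\em recovering set} of the coordinate $v$ if any two codewords that agree on $R$ also agree at $v$.

\vspace*{.1in}
\noindent{\sc Definition:} Let $r,t$ be positive integers. We call $\cC$ an $(n,k,r,t)$ {\em LRC code} if each coordinate has $t$ pairwise disjoint recovering sets of size at most $r$.

\vspace*{.1in}
We fix $t$ such sets for each coordinate, and ``the recovering sets of $v$'' will refer to these.

For $t=1$, the basic restrictions on the parameters are
$$
\frac kn\le\frac r{r+1},\qquad d\le n-k-\Big\lceil\frac kr\Big\rceil+2;
$$
see \cite{GHSY,PD}. Tamo and Barg \cite{TB} extended them to every $t$ in the following theorem, which we reprove here.

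\begin{theorem}\label{thm:main}
Every $(n,k,r,t)$ LRC code, linear or not, satisfies
\begin{equation}\label{eq:rate}
\frac kn\le\frac1{\prod_{j=1}^t\big(1+\frac1{jr}\big)}
\end{equation}
and
\begin{equation}\label{eq:dist}
d\le n-\sum_{h=0}^t\Big\lfloor\frac{k-1}{r^h}\Big\rfloor .
\end{equation}
\end{theorem}

\noindent{\sc Remarks:}

\noindent 1. {\sc On earlier proofs.} In \cite{TB} and its journal version \cite{TBF}, the bound \eqref{eq:rate} is derived from a random permutation, a cycle argument in an edge-colored graph, an iterative recovery procedure, inclusion--exclusion, and a binomial identity. The bound \eqref{eq:dist} takes three stages: an induction on $t$ that builds sets with a large closure, a greedy packing of such sets according to the base-$r$ digits of $k-1$, and an identity that converts the resulting sum into the one in \eqref{eq:dist}. The extensions to intersecting recovering sets \cite{KDPF} and to recovering sets of unequal sizes \cite{BT} follow the first and the second of these arguments, respectively. Sharper bounds are known for linear codes in various ranges of the parameters \cite{PLK,BK,KF}. They use the dual code, and so do not give Theorem~\ref{thm:main} in full.

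\vspace*{.05in}\noindent 2. {\sc On the proof of \eqref{eq:rate}.} We keep the random permutation of \cite{TB}, a device familiar from the probabilistic proof of the Caro--Wei bound \cite{AS}. The probability we need is the product in the Caro--Tuza bound for hypergraphs \cite{CT}, and it was also computed by inclusion--exclusion in \cite[Theorem 3.1]{DMS}. Here Lemma~\ref{lem:free} replaces the graph and the recovery procedure, and conditioning on a last element produces the product one factor at a time.

\vspace*{.05in}\noindent 3. {\sc On the proof of \eqref{eq:dist}.} This is the main simplification. The plan of finding many coordinates determined by $k-1$ symbols goes back to \cite{GHSY}. The idea of descending recursively through recovering sets, avoiding the coordinates still waiting to be recovered, comes from the induction in \cite{TB}. What changes is the counting: we run a single depth-first search, stop it at its $k$th visit to the bottom level, and count the completed visits on each level. Level $h$ supplies the $h$th term of \eqref{eq:dist}. Closures, expansion ratios, the packing, and the base-$r$ identity are not needed.

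\vspace*{.05in}\noindent 4. {\sc On the size of the code.} The proofs use only the inequality $|\cC|>q^{k-1}$. Hence both bounds hold for any size $|\cC|\ge2$ with $k=\lceil\log_q|\cC|\rceil$, and by monotonicity also with $k=\log_q|\cC|$.

\section{The Bound on the Rate of LRC Codes}
\subsection{Free coordinates}
Suppose that the $n$ coordinates are listed in some order. Call a coordinate $v$ {\em free} if none of its recovering sets lies entirely before $v$.

\begin{lemma}\label{lem:free}
For every ordering of the coordinates:

(a) at least $k$ coordinates are free;

(b) if an initial segment $I$ of the ordering contains at most $k-1$ free coordinates, then $d\le n-|I|$.
\end{lemma}

\begin{IEEEproof}
The first coordinate in which two distinct codewords differ is free, since otherwise they would agree on one of its recovering sets. If $I$ is as in (b), then, because $|\cC|>q^{k-1}$, some two distinct codewords agree on the free coordinates of $I$. Their first difference therefore comes after $I$. This proves (b). It also shows that $I\ne[n]$, which is (a).
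\end{IEEEproof}

\subsection{Proof of the rate bound \eqref{eq:rate}}
Order the coordinates uniformly at random, and fix a coordinate $v$. We claim that, for any $j$ of the recovering sets of $v$, the event that none of them lies entirely before $v$ has probability at most
$$
p_j=\prod_{i=1}^j\frac{ir}{ir+1}.
$$
This is trivial for $j=0$. For $j\ge1$, let $W$ consist of $v$ and the elements of the $j$ sets, and let $u$ be the last element of $W$ in the ordering. The event requires $u\ne v$, which has probability $1-1/|W|\le jr/(jr+1)$. Conditioned on any particular value $u\ne v$, the order of $W\setminus\{u\}$ is uniform. By disjointness, $W\setminus\{u\}$ contains $v$ and $j-1$ of the sets in full, so by induction the conditional probability of the event is at most $p_{j-1}$. The claim follows.

Thus each coordinate is free with probability at most $p_t$. Taking expectations in Lemma~\ref{lem:free}(a) gives $k\le np_t$, which is \eqref{eq:rate}. \hfill\IEEEQED

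\section{The Bound on the Minimum Distance of LRC Codes: Proof of \eqref{eq:dist}}
By Lemma~\ref{lem:free}(b), the bound \eqref{eq:dist} is an immediate consequence of the next statement.

\begin{lemma}\label{lem:dfs}
The coordinates of an $(n,k,r,t)$ LRC code can be ordered so that some initial segment $I$ contains at most $k-1$ free coordinates and
$$
|I|\ge\sum_{h=0}^t\Big\lfloor\frac{k-1}{r^h}\Big\rfloor .
$$
\end{lemma}

\begin{IEEEproof}
Start with an empty list. As long as some coordinate $v$ is unlisted, run $\Visit(v,t)$, where a call $\Visit(v,h)$ of {\em height} $h$ does the following.
\begin{enumerate}
\item If $h>0$, choose a recovering set $R$ of $v$ that avoids the coordinates of all the enclosing calls. For each $u\in R$ in turn, run $\Visit(u,h-1)$ if $u$ is still unlisted.
\item Append $v$ to the list.
\end{enumerate}
The set $R$ exists because there are $t-h<t$ enclosing calls, and each of their coordinates lies in at most one of the $t$ disjoint recovering sets of $v$. No call is made on a coordinate that is already listed or whose own call is in progress. Hence every coordinate is visited exactly once, and the final list is an ordering of $[n]$.

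A coordinate visited at positive height is listed after all of its set $R$, so it is not free. By Lemma~\ref{lem:free}(a), there are therefore at least $k$ calls of height $0$. Consider the moment when the $k$th of them has started but has not yet appended its coordinate. Let $I$ be the list at this moment, and let $a_h$ be the number of completed calls of height $h$. Then
$$
|I|=a_0+a_1+\dots+a_t,
$$
and $I$ contains at most $a_0=k-1$ free coordinates.

Exactly one call of each height $h=0,\dots,t$ is now in progress, so $a_h+1$ calls of height $h$ have started. Together they account for all $k$ calls of height $0$ started so far. Each accounts for at most $r^h$ of them, since a call makes at most $r$ direct subcalls. Hence
$$
(a_h+1)r^h\ge k.
$$
So $a_h+1>(k-1)/r^h$, that is, $a_h\ge\lfloor(k-1)/r^h\rfloor$. Summing over $h$ proves the lemma, and with it Theorem~\ref{thm:main}.
\end{IEEEproof}

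\vspace*{.05in}\noindent{\sc Example:} The binary $(6,3,2,2)$ code considered in \cite{TB} has parity checks on $\{1,2,4\}$, $\{1,3,5\}$, $\{2,3,6\}$, and $\{4,5,6\}$. Run $\Visit(1,2)$ with $R=\{2,4\}$. To avoid coordinate $1$, the calls on $2$ and $4$ must choose $\{3,6\}$ and $\{5,6\}$. Taking the elements of each set in increasing order, we obtain the list $3,6,2,5,4,1$. The third call of height $0$ is on coordinate $5$, so $I=\{3,6,2\}$ and $(a_0,a_1,a_2)=(2,1,0)$. This gives $d\le3$, which is the true distance of the code.

\end{document}
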